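# Equilibria of Bimatrix Games Remain PPAD-Hard with Unlimited EPR Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players who choose their actions by measuring a shared pure state can reach equilibria that are better than every Nash equilibrium, without any mediator. Nash equilibria are PPAD-hard to find, while correlated equilibria can be found by linear programming. We ask:

> *Does entanglement make equilibria easier to find?*

We give a negative answer for any number of EPR pairs. It extends to every pure state, of any dimension, whose distinct Schmidt weights differ by a factor of at least $e^\gamma$.

1. From an End-of-Line instance of size $n$ we build a bimatrix game of size $\mathrm{poly}(n/\gamma)$ in which every $1/\mathrm{poly}(n/\gamma)$-equilibrium on such a state encodes a solution. A quantum algorithm recovers the solution from one player's circuit. If the state is not maximally entangled, the algorithm also needs to measure the Schmidt weights.
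2. The main tool is a fixed-point problem all of whose approximate *matrix* solutions encode a solution of the instance. The bounds do not depend on the size of the matrices.

Pure states with no gap between their Schmidt weights are not covered.

## 1 Introduction

### 1.1 Game theory

A Nash equilibrium needs no outside help, but finding one is PPAD-complete, even for two players and inverse-polynomial error [DGP09, CDT09]. A correlated equilibrium [Aum74] can be found by linear programming, but it needs a mediator who draws the recommendations and keeps them secret. Public randomness removes the mediator and gives only lotteries over Nash equilibria. One would like a solution concept that is easy to compute and needs no mediator.

### 1.2 Quantum games

In Zhang's model [Zha12], the players receive parts of a quantum state, apply arbitrary local operations, and measure to obtain their actions. The complexity of the two extreme cases is known. Product states give Nash equilibria and are PPAD-hard [Zha12, Theorems 3.1 and 3.4]. Mixed states include all classical correlated equilibria and are therefore easy [Zha12, Theorem 3.2].

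Pure entangled states lie in between. They are the natural candidate for the concept above, because no third party is correlated with a pure state. Deckelbaum [Dec11] studied them for this reason. He asked for the complexity of computing such an equilibrium, and he singled out shared EPR pairs as a model to be understood.

One EPR pair already gives new equilibria, as a variant of the CHSH game [CHSH69] shows. Let $a,b\in\mathbb Z_4$, $\theta_a=\pi a/2+\pi/4$ and $\theta'_b=\pi b/2$. Give the two players the payoffs
$$\cos(\theta_a-\theta'_b)\pm K(-1)^{a-b}.$$
In a Nash equilibrium both parities are uniform up to $O(1/K)$, and then the payoffs sum to at most $1/\sqrt2+O(1/K)$. Now let each player measure half of an EPR pair with the POVM $\frac14(I+\cos\theta\,\sigma_z+\sin\theta\,\sigma_x)$, using her own four angles. Each gets $1/2$. No deviation gets more, since the payoff operator of every action has norm $1/2$.

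### 1.3 Our results

#### 1.3.1 Model

A *profile* for a bimatrix game consists of a pure state $\psi=\sum_i\sqrt{\lambda_i}\,|i\rangle|i\rangle$ of any finite dimension, a POVM $E$ for Alice and a POVM $F$ for Bob. The outcomes are their actions. The profile is an *$\epsilon$-equilibrium* if neither player gains more than $\epsilon$ by using another POVM. We write $\rho=\mathrm{diag}(\lambda_i)$.

We call $\psi$ *$\gamma$-separated* if any two nonzero weights satisfy $\lambda_i=\lambda_j$ or $|\ln(\lambda_i/\lambda_j)|\ge\gamma$. Here are three examples.

- Any number of EPR pairs, for every $\gamma$.
- Any number of copies of a fixed two-qubit pure state, for a constant $\gamma$.
- Any state whose weights are proportional to numbers with $b$ significant binary digits and arbitrary exponents, for $\gamma=2^{-b-1}$.

#### 1.3.2 Question

Zhang measured quantum advantage by payoff and by the size of the shared seed. We measure it by the cost of finding an equilibrium. The solver sees the game and may then choose the state, its dimension and the measurements. Every Nash equilibrium is a valid answer, so the problem is no harder than the classical one. The question is whether the extra equilibria make it easier.

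#### 1.3.3 Hardness

**Theorem 1.1.** *Given an End-of-Line instance of size $n$ and $\gamma\in(0,1]$, one can compute in time $\mathrm{poly}(n/\gamma)$ a $[0,1]$-normalized bimatrix game and an $\epsilon=1/\mathrm{poly}(n/\gamma)$ such that the following holds for every $\epsilon$-equilibrium with a $\gamma$-separated state.*

1. *A quantum algorithm finds a solution of the instance with probability at least $2/3$ in time $\mathrm{poly}(n/\gamma)$. It uses copies of Bob's half of $\psi$, and oracle calls to two circuits and their inverses: Bob's measurement, and the measurement onto the eigenspaces of $\rho$. For EPR pairs the second circuit is trivial.*
2. *If the instance has only one solution, that solution can be computed classically in time $\mathrm{poly}(n/\gamma)$ from the distribution of Bob's action, given to total variation distance $\epsilon$.*

**Corollary 1.2.** *Suppose that a quantum algorithm, given a normalized bimatrix game and $\epsilon$, runs in time polynomial in the size of the game and $1/\epsilon$, and outputs circuits for an $\epsilon$-equilibrium on EPR pairs. It may choose the number of pairs. Then every problem in PPAD can be solved in quantum polynomial time.*

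*The same holds for $\gamma$-separated states, for each fixed $\gamma$, if the algorithm also outputs circuits that prepare the state and measure the eigenspaces of $\rho$.*

To our knowledge, this is the first hardness result for finding an *arbitrary* equilibrium of a classical game with entangled players. We do not settle the question for all pure states. Every pure state is within distance $\gamma$ of a $\gamma$-separated one, but our $\epsilon$ is much smaller than $\gamma$.

#### 1.3.4 Matrix fixed points

Classical reductions turn an equilibrium into a fixed point of a circuit. With entangled players the wires carry matrices, and new solutions appear. For example, $X^2+Y^2=I$ is solved by two anticommuting matrices. Adding a commutativity test does not by itself remove such solutions, because an equilibrium is not obliged to pass a test.

Theorem 3.4 gives a fixed-point problem in which every matrix solution is informative. We encode the instance in a union of closed curves. One extra variable resets the system when the matrices are far from commuting or far from the curves, so every fixed point is close to them. A linear estimate then shows that it is much closer than the reset requires. This step uses the fact that the curves are one-dimensional. Finally, a drift along the curves can be balanced only if a solution carries noticeable weight.

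### 1.4 More related work

Wei and Zhang [WZ11] characterize when a given state is an equilibrium. Bostanci and Watrous [BW22] place approximate Nash equilibria of games with a quantum referee in PPAD; there the players share no prior state. Lin, Piliouras, Sim and Varvitsiotis [LPSV23] reach coarse correlated equilibria of quantum games by no-regret learning, using mixed states. Soundness against entangled provers is well developed for nonlocal games [KKMTV11, IV12, Ji13]. Those results concern nearly optimal strategies, whereas we must control all equilibria.

We borrow several classical ideas:

- embedding a path in a Brouwer function [HPV89];
- reversible computation [Ben73];
- merging many agents into two players by a matching-pennies game [DGP09, CDT09];
- imitation games with quadratic loss [Bab16].

The best response to a quadratic loss on a quantum state is Personick's estimator [Per71]. Our iteration of it is an analogue of Samet's iterated expectations [Sam98].

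### Organization

Section 2 fixes notation. Section 3 constructs the fixed-point problem. Section 4 turns it into a game and proves Theorem 1.1. Section 5 lists open problems.

## 2 Preliminaries and notation

### 2.1 End-of-Line

An instance consists of circuits $\mathsf{succ}$ and $\mathsf{pred}$ on bit strings, of total size $n$. A string $u$ *has an out-edge* if $\mathsf{pred}(\mathsf{succ}(u))=u$, and *has an in-edge* if $\mathsf{succ}(\mathsf{pred}(u))=u$. It is an *end* if it has exactly one of the two. The zero string is promised to be an end, and a *solution* is any other end. Finding a solution is PPAD-complete [Pap94].

### 2.2 Traces

Throughout, $\mathcal M$ is a unital $*$-algebra of matrices with a faithful tracial state $\tau$. We write $\|B\|$ for the operator norm, $\|B\|_p=\tau(|B|^p)^{1/p}$, and $B\circ B'=(BB'+B'B)/2$. The *mass* of a projection is its trace. For block matrices over $\mathcal M$ we use $\tau\otimes\mathrm{Tr}$.

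We use Hölder's inequality and the following standard fact, which is proved by comparing entries in the two eigenbases.

**Fact 2.1.** *For Hermitian $B,B'$, any $J$, and any Lipschitz function $\varphi$,*
$$\|J\varphi(B)-\varphi(B')J\|_2\le \mathrm{Lip}(\varphi)\,\|JB-B'J\|_2 .$$

The function $\mathrm{cl}_c$ clamps a real number to $[-c,c]$.

In Section 3, $a\lesssim b$ means $a\le\mathrm{poly}(n)\,b$. There is one small parameter $w$, a power of $1/2$. **The hidden polynomials do not depend on $w$ or on $\mathcal M$.** At the end we fix $w=1/\mathrm{poly}(n)$ small enough.

## 3 Matrix fixed points that encode classical solutions

### 3.1 From End-of-Line to closed curves

We first rewrite the instance as a cyclic computation that changes one cell at a time.

**Lemma 3.1.** *One can compute $m\lesssim1$ and $100\le\ell\lesssim1$, and for each phase $t\in\mathbb Z_\ell$ a free cell $j_t\in[m]$, functions $a_t,b_t:\{\pm1\}^m\to\{\pm1\}$ and a list $\mathcal C_t$ of constraints, with the following properties.*

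1. *The functions $a_t,b_t$ and each constraint of $\mathcal C_t$ read $O(1)$ cells, none of which is $j_t$.*
2. *$s_{j_t}=b_t(s)$ if and only if $s_{j_{t+1}}=a_{t+1}(s)$.*
3. *Call $(t,s)$ a switch if $s_{j_t}=b_t(s)$ and $s$ satisfies exactly one of the lists $\mathcal C_t,\mathcal C_{t+1}$. Switches are in bijection with ends, and the end is written in fixed cells of $s$.*

**Proof.** Let $T(u)$ list $u$, followed by all gate values of a fan-in-two circuit that computes $\mathsf{succ}(u)$, $\mathsf{pred}(u)$ and their two compositions. We describe a cycle of reversible gates on two registers, with a set of valid states before each gate.

At the start the valid states are $(T(u),0)$, where $u$ has an out-edge.

- Write $T(\mathsf{succ}(u))$ into the second register, by adding to each bit in turn its correct value modulo 2. The valid states are now $(T(u),T(v))$ with $v=\mathsf{succ}(u)$ and $u=\mathsf{pred}(v)$.
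- Run this stage backwards, with the two registers and the two circuits exchanged. This leaves $(0,T(v))$, where $v$ has an in-edge.
- Swap the registers bit by bit, using controlled-NOT gates.

Each of these gates maps its valid set bijectively onto the next one. Each valid set is a conjunction of constraints on $O(1)$ bits. Pad with identity gates if necessary, and close the cycle with one more identity gate. Validity changes only at this last gate, and exactly for the states $(T(u),0)$ with $u$ an end.

In $\pm1$ notation every gate has the form $s_i\leftarrow c(s)s_i$, where $c$ reads $O(1)$ other cells. Add a scratch cell $y$, and replace the gate by two phases.

- In the first phase $y$ is free. Put $b=s_i$ and $a=c'(s)s_{i'}$, where $(c',i')$ is the preceding gate.
- In the second phase $i$ is free. Put $a=s_y$ and $b=c(s)s_y$.

Both phases use the constraints that hold before the gate, with $s_y$ in place of $s_i$ in the second. Properties 1–3 follow. $\square$

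The switch of the zero string is the *known* switch, and we write $s^0$ for its cells. All other switches are *unknown*.

A point of $\mathbb R^{m+2}$ has $m$ cell coordinates and two clock coordinates. At time $\theta\in\mathbb R/\ell\mathbb Z$ the clock is $(\cos\frac{2\pi\theta}{\ell},\sin\frac{2\pi\theta}{\ell})$.

Let $h$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $h'(x)$ proportional to $x^5(1-x)^5$ in between. Put $\alpha_t(\theta)=h(2(\theta-t)+\frac12)$. For $s\in\{\pm1\}^m$, the *arc* $x^{t,s}(\theta)$, $|\theta-t|\le\frac34$, has its clock at $\theta$ and its cells at
$$x^{t,s}_j=s_j\quad(j\ne j_t),\qquad x^{t,s}_{j_t}=(1-\alpha_t)\,a_t(s)+\alpha_t\, b_t(s).$$
By property 2, the arcs of phases $t$ and $t+1$ coincide for $\theta\in[t+\frac14,t+\frac34]$, and all cells are $\pm1$ there. So the union $\Gamma$ of all arcs is a disjoint union of closed curves. A *switch segment* is such an overlap that belongs to a switch.

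Let $\phi_t(\theta)$ be the partition of unity with $\phi_t=1$ for $|\theta-t|\le\frac14$ and $\phi_{t+1}=1-\phi_t=h(2(\theta-t)-\frac12)$ on the overlap. Let $\bar x_j=2h(x_j+\frac12)-1$, which is the sign of $x_j$ when $|x_j|\ge\frac12$. Let $v_t$ count the violated constraints of $\mathcal C_t$. Extend all Boolean functions multilinearly, and define
$$f_0=x_{m+1}^2+x_{m+2}^2-1,\qquad f_j=x_j-\sum_t\phi_t\,x_j^{t,\bar x}\quad(j\in[m]),$$
$$g=\sum_t\phi_t\Big(\big(x_{j_t}-x_{j_t}^{t,\bar x}\big)^2+\sum_{j\in[m]\setminus\{j_t\}}(1-x_j^2)^2\Big),\qquad \zeta=\sum_t\phi_t\,\big(1-2v_t(\bar x)\big).$$

The functions of $\theta$ that occur here, namely $\phi_t\alpha_t^i$, are supported on short arcs of the circle. Each is therefore a function of one clock coordinate times a cutoff in the other, and we use this to extend it off the circle.

Call a function *tame* if it is a sum of $\mathrm{poly}(n)$ products of $O(1)$ factors $\varphi(x_k)$, where each $\varphi$ is supported in $[-20,20]$ and has $C^4$ norm $\lesssim1$. On the box $[-13,13]^{m+2}$, the functions $f_j$, $\partial_kf_j$, $g$ and $\zeta$ are tame.

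**Lemma 3.2.**

1. *On $\Gamma$ we have $f=0$ and $g=0$, and the $(m+1)\times(m+2)$ Jacobian $Df$ has least singular value $\gtrsim1$.*
2. *On the box, $\mathrm{dist}(x,\Gamma)\lesssim|f(x)|+(g(x)-\frac1{200})_+$.*
3. *On $\Gamma$, $|\zeta|\ge1$ outside the switch segments. On the known switch segment, $\zeta$ has a unique zero $o$, and $|\zeta(u)|\gtrsim|u-o|$ on that segment.*

**Proof.** (1) The two identities hold by construction. At a point of $\Gamma$, every cell read through $\bar x$ by a term with $\phi_t\ne0$ equals $\pm1$. Hence $\partial_kf_j=\delta_{jk}$ for $j,k\in[m]$. The function $f_0$ depends only on the clock and its gradient has length 2. So $Df$ is block triangular with a right inverse of norm $\lesssim1$.

(2) First let $f_0(x)=0$ and $g(x)\le\frac1{100}$. Choose $t$ with $\phi_t\ge\frac12$, let $s$ be the signs of the cells, and put $u=x^{t,s}(\theta)$. Every cell of $x$ is within $0.15$ of the same cell of $u$. The relevant values of $\bar x$ and $\bar u$ then agree, so $f_j(x)=x_j-u_j$.

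For general $x$, we may assume that the right side is below a small inverse polynomial, since the box is bounded. Moving the clock radially onto the circle changes $x$, $f$ and $g$ by $\lesssim|f_0(x)|$. This reduces the claim to the first case.

(3) Outside the switch segments, $\zeta$ is an average of numbers that are all equal to $1$ or all at most $-1$. On a switch segment it is an affine function of $h$ that runs between $1$ and a number in $[-\mathrm{poly}(n),-1]$. At its zero we have $h\gtrsim1$ and $1-h\gtrsim1$, so $h'\gtrsim1$ on an interval of length $\gtrsim1$ around it. Monotonicity gives the bound. $\square$

### 3.2 Functions of matrices

Let $X=(X_1,\dots,X_{m+2})$ be Hermitian elements of $\mathcal M$ of norm at most 4, and put $C_{lk}=[X_l,X_k]$. We evaluate a tame function at $X$ by multiplying its factors with $\circ$, in a fixed order.

A *word* is a product $W(X)=e^{i\xi_1X_{k_1}}\cdots e^{i\xi_dX_{k_d}}$, and its length is $|W|=\sum|\xi_i|$. By Fourier inversion, a tame function is an integral of words, and the second moment of the length is $\lesssim1$. A *multiplier* is a linear map
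$$\mathcal T(B)=\int W(X)\,B\,W'(X)\,d\omega,\qquad \int(1+|W|+|W'|)\,d|\omega|\lesssim1 .$$
Its *symbol* is $\mathcal T(u,v)=\int W(u)W'(v)\,d\omega$, for $u,v\in\mathbb R^{m+2}$. The size and the Lipschitz constant of a symbol are $\lesssim1$.

For $u,v\in\Gamma$ write $\Delta=u-v$. Let $\mathbf t=\Delta/|\Delta|$, or a unit tangent of $\Gamma$ if $u=v$. We need three families of multipliers.

**The derivative.** The Leibniz rule and the identity $[B,e^{i\xi X_k}]=i\xi\int_0^1e^{is\xi X_k}[B,X_k]e^{i(1-s)\xi X_k}ds$ give multipliers $\mathcal F_{jk}$ with
$$[B,f_j(X)]=\sum_k\mathcal F_{jk}([B,X_k]).\tag{1}$$
We have $\mathcal F(u,u)=Df(u)$. Applying (1) to $X=\mathrm{diag}(u,v)$ gives $\mathcal F(u,v)\Delta=f(u)-f(v)$. Hence $\mathcal F(u,v)\mathbf t=0$ on $\Gamma\times\Gamma$.

**The gradient.** Put $\mathcal G_{kj}(B)=(\partial_kf_j)(X)\circ B$. Its symbol is $\frac12(Df(u)+Df(v))^{\mathsf T}$.

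**The drift.** Given $Y$, put $Y_0=Y$, and for $j\in[m]$ put
$$Y_j=\cos\tfrac{\pi X_j}{4}\,Y_{j-1}\cos\tfrac{\pi X_j}{4}+\sin\tfrac{\pi X_j}{4}\,Y_{j-1}\sin\tfrac{\pi X_j}{4}.\tag{2}$$
This step averages the conjugations by $e^{\pm i\pi X_j/4}$, and its symbol is $p_j=\cos(\pi\Delta_j/4)$. With $\Lambda$ a large constant multiple of $\ell$, define
$$\mathcal V_j(Y)=Y_{j-1}\ \ (j\in[m]),\qquad \mathcal V_{m+1}(Y)=-\Lambda X_{m+2}\circ Y_m,\qquad \mathcal V_{m+2}(Y)=\Lambda X_{m+1}\circ Y_m .$$

Call a pair $(u,v)$ *good* if both points lie on arcs of a common phase $t$ and $|\Delta_{j_t}|\le\frac12$. Call it *bad* otherwise. Bad pairs have $|\Delta|\gtrsim1$.

Color each point of $\Gamma$ by its nearest phase $t$ and by the quarter of $[-1,1]$ that contains its free cell. This uses $4\ell$ colors, and any two points of one color form a good pair.

**Lemma 3.3.** *On good pairs, $|\mathbf t\cdot\mathcal V(u,v)|\gtrsim1$.*

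**Proof.** If $\vartheta$ is the signed angle between the two clocks, then
$$\Delta\cdot\mathcal V(u,v)=\sum_{j\le m}\Delta_j\prod_{i<j}p_i+\Lambda\sin\vartheta\prod_{i\le m}p_i .$$
Suppose that $u$ and $v$ differ in a cell other than $j_t$, and let $j$ be the first such cell. Then $p_j=0$, so only the terms $j$ and $j_t$ can be nonzero. Their sum has absolute value at least $2\cos\frac\pi8-\frac12>1$, while $|\Delta|\lesssim1$.

Otherwise the points lie on one arc. The sum is then $\Delta_{j_t}+\Lambda p_{j_t}\sin\vartheta$, and $|\Delta|=O(\ell|\vartheta|)$. By the choice of $\Lambda$, its absolute value is at least $|\Delta|$. The case $u=v$ follows by taking a limit. $\square$

Fix $L\lesssim1$ so that the following hold on $\Gamma\times\Gamma$.

- The symbols $\mathcal F,\mathcal G,\mathcal V$ have norm at most $L$.
- Both $\mathcal F$ and $\mathcal G^{\mathsf T}$ are within $L|\Delta|$ of $Df(u)$.
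- The lower bounds in Lemmas 3.2(1) and 3.3 are at least $1/L$.

Put $\mu=16L^{10}$ and
$$A=Df(o)^{\mathsf T}Df(o)+\mathcal V(o,o)\,\nabla\zeta(o)^{\mathsf T}.$$
Then $\|A^{-1}\|\lesssim1$. Indeed, let $Ax=y$. Pairing with the tangent $\mathbf t$ gives $|\nabla\zeta(o)\cdot x|\lesssim|y|$. Lemma 3.2(1) then bounds the part of $x$ orthogonal to $\mathbf t$, and $|\nabla\zeta(o)\cdot\mathbf t|\gtrsim1$ bounds the rest.

### 3.3 The fixed-point equations

Fix continuous piecewise linear functions $\chi_0,\beta,\chi$ with values in $[0,1]$:

- $\chi_0=1$ up to $\frac18$, and $\chi_0=0$ from $\frac14$ on;
- $\beta=0$ up to $\frac14$, and $\beta=1$ from $\frac12$ on;
- $\chi=1$ up to $\frac12$, and $\chi=0$ from $1$ on.

The unknowns are $X$ and one more Hermitian matrix $Z$. Put $\eta=w^{26}$ and
$$P=\chi_0(Z),\qquad \Sigma=\mathrm{cl}_1\big(\zeta(X)/(\eta w)\big),\qquad Y=P-w\Sigma,$$
$$R_k=\sum_j\mathcal G_{kj}(f_j(X))+\mu\sum_l[X_l,C_{lk}]-\eta\,\mathcal V_k(Y),\qquad H=X-o-A^{-1}R,$$
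$$D=w^{-48}\Big(\sum_jf_j(X)^2+\sum_{l,k}C_{lk}^*C_{lk}+\big(g(X)-\tfrac1{200}\big)_+\Big).$$
The equations are
$$X_k=o_k+\chi(Z)\,\mathrm{cl}_3(H_k)\,\chi(Z),\tag{3}$$
$$Z=D+w^{-56}\,\beta(Z)\Big(\sum_k(X_k-o_k)^2\Big)\beta(Z).\tag{4}$$

The scalar case explains the design. At a point of $\Gamma$ away from $o$, equation (4) has the solution $Z=0$ and a solution just above $\frac14$. In the first case $Y$ is close to 1, and the drift prevents a fixed point. In the second case $Y=-w\Sigma$, which vanishes only at a switch. This second solution disappears near $o$, so the known switch gives no fixed point.

To read a solution, run phase estimation on $e^{iX_1/4},\dots,e^{iX_{m+2}/4}$ in turn, starting from the state $\tau$. Precisely, let $M=w^{-16}$. For $a\in\frac{8\pi}{M}\mathbb Z\cap[-4\pi,4\pi)$ put
$$\kappa_a(x)=\frac1M\sum_{j=0}^{M-1}e^{ij(x-a)/4},\qquad K_z=\kappa_{z_{m+2}}(X_{m+2})\cdots\kappa_{z_1}(X_1).$$
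The outcome $z$ has probability $\tau(K_z^*K_z)$.

**Theorem 3.4.** *Let $w=1/\mathrm{poly}(n)$ be small enough. Suppose that $Z\succeq0$, that $\|X_k-o_k\|\le3$, and that (3) and (4) hold up to $w^{100}$ in $\|\cdot\|_2$. Then, with probability at least $\sqrt w/2$, the signs of $z_1,\dots,z_m$ are the cells of an unknown switch.*

*If there is only one unknown switch, with cells $s^1$, then $s^1_j\ne s^0_j$ exactly when $|\tau(X_j)-s_j^0|>\sqrt w$.*

### 3.4 Proof of Theorem 3.4

**Step 1: the defects are small.** Let $Q$ be a spectral projection of $Z$, and put $X^Q=o+(1-Q)(X-o)(1-Q)$. Then $\|X_k^Q-X_k\|_2\le2\|(X_k-o_k)Q\|_2$. Each expression above, evaluated at $(X^Q,Z)$, commutes with $Q$. On the range of $Q$ it equals its value at $(o,Z)$.

Let $\Theta$ be the right side of (4), and take $Q=1_{[1,\infty)}(Z)$. By (3), $\|(X_k-o_k)Q\|_2\le w^{100}$. The expression $\Theta$ vanishes at $X=o$, and by Fact 2.1 its Lipschitz constant in $X$ is $\lesssim w^{-56}$. Hence $\|\Theta Q\|_2\lesssim w^{44}$, and by (4) also $\|ZQ\|_2\lesssim w^{44}$.

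Since $\|Z(1-Q)\|\le1$, we get $\|\Theta\|_2\le2$. All terms of $\Theta$ are positive, so each has 2-norm at most 2. Therefore
$$\|f_j(X)\|_4,\ \|C_{lk}\|_4,\ \|(g(X)-\tfrac1{200})_+\|_2\lesssim w^{24},\qquad \|(X_k-o_k)\beta(Z)\|_2\lesssim w^{28}.\tag{5}$$
In particular $\|R_k\|_4\lesssim w^{24}$.

**Step 2: approximate diagonalization.** Let $J=\sum_zK_z\otimes|z\rangle$. This is an isometry. The matrices $\kappa_a(X_k)$ are normal, so also $\sum_zK_zK_z^*=1$, and the same holds for the partial products.

The isometry $J_k$ of one phase estimation satisfies
$$\|J_kB-BJ_k\|_2\le M\|[X_k,B]\|_2,\qquad \|J_kX_k-z_kJ_k\|=O(M^{-1/2}).$$
The first bound holds because $J_k$ is $M^{-1/2}\sum_je^{ijX_k/4}\otimes|j\rangle$ followed by a Fourier transform. The second holds because $|x-a|\,|\kappa_a(x)|=O(1/M)$ for $|x|\le4$. Moving $X_k$ past $J_1,\dots,J_{k-1}$ gives $\|JX_k-z_kJ\|_2\lesssim w^8$.

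By Fact 2.1, the same kind of bound holds for every tame function, and then for $(g-\frac1{200})_+$. With (5) and Lemma 3.2(2), this gives $\mathbf E\,\mathrm{dist}(z,\Gamma)^2\lesssim w^{16}$. Let $u=u(z)$ be a nearest point of $\Gamma$. Then
$$\|JX_k-u_kJ\|_2\lesssim w^8,\qquad \|J\varphi(X)-\varphi(u)J\|_2\lesssim w^8\quad\text{for tame }\varphi.\tag{6}$$

For $B\in\mathcal M$ put $\widehat B=JBJ^*$. Its blocks are $K_zBK_{z'}^*$, and we attach to each block the pair $(u,v)=(u(z),u(z'))$. The map $B\mapsto\widehat B$ preserves inner products.

For a word $W$, the matrix $JW(X)-W(u)J$ has operator norm at most 2 and 2-norm $\lesssim|W|w^8$. So its 4-norm is $\lesssim(1+|W|)w^4$. Hölder's inequality now gives, for every multiplier,
$$\big\|\widehat{\mathcal T(B)}-\mathcal T(u,v)\widehat B\big\|_2\lesssim w^4\,\|B\|_4 .\tag{7}$$

Next we remove the clamp and the cutoff from (3). Pinch $H_k-(X_k-o_k)$ onto the eigenspaces of $H_k$. Since $\|X_k-o_k\|\le3$, this shows
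$$\|H_k-\mathrm{cl}_3(H_k)\|_4\le\|H_k-(X_k-o_k)\|_4\lesssim w^{24}.$$
By (6) and $|u_k-o_k|\le2$, the spectral projection of $|H_k|$ on $(3,\infty)$ has mass $\lesssim w^{16}$. Hence $\|H_k-\mathrm{cl}_3(H_k)\|_2\lesssim w^{28}$.

Now take $Q=1_{[1/2,\infty)}(Z)$. By (5), $\|(X_k-o_k)Q\|_2\lesssim w^{28}$. On the range of $Q$ we have $P=0$, so $H(o,Z)Q=0$. The Lipschitz constant of $H$ in $X$ is $\lesssim1$, because $\eta w\Sigma$ is a 1-Lipschitz function of $\zeta(X)$. As in Step 1, we get $\|H_kQ\|_2\lesssim w^{28}$.

Since $1-\chi(Z)$ is supported on $Q$, equation (3) yields $\|X_k-o_k-H_k\|_2\lesssim w^{28}$. That is,
$$\|R_k\|_2\lesssim w^{28}.\tag{8}$$

**Step 3: the defects are much smaller.** Apply (7) to the Jacobi identity, to (1) with $B=X_l$, and to (8). Write $\widehat f$ for the vector with entries $\widehat{f_j(X)}$, and put $U_k=\sum_l\Delta_l\widehat C_{lk}$. In each block we obtain
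$$\Delta_j\widehat C_{kl}+\Delta_k\widehat C_{lj}+\Delta_l\widehat C_{jk}\approx0,\tag{9}$$
$$\sum_k\mathcal F_{jk}\widehat C_{lk}\approx\Delta_l\widehat f_j,\tag{10}$$
$$\mathcal G\widehat f+\mu U\approx\eta\,\mathcal V\,\widehat Y.\tag{11}$$
Here $\mathcal F,\mathcal G,\mathcal V$ denote the symbols. The sign $\approx$ allows an error $\lesssim e(z,z')$, where $(\sum e^2)^{1/2}\lesssim w^{28}$.

These are linear equations with scalar coefficients between vectors of the Hilbert space $(\mathcal M,\|\cdot\|_2)$. Within one block we denote norms by $|\cdot|$, and we write $O^*(e)$ for a quantity $\lesssim e$. Put $d=|\Delta|$.

By (10), $\mathcal FU\approx d^2\widehat f$. Multiplying (11) by $\mathcal F$ gives
$$(\mathcal F\mathcal G+\mu d^2)\widehat f\approx\eta\,\mathcal F\mathcal V\,\widehat Y .$$
The matrix $\mathcal F\mathcal G$ is within $2L^2d$ of $Df(u)Df(u)^{\mathsf T}\succeq L^{-2}$. Also $2L^2d\le\frac12(L^{-2}+\mu d^2)$. Therefore
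$$(L^{-2}+\mu d^2)\,|\widehat f|\le2L^2\eta|\widehat Y|+O^*(e).\tag{12}$$

We claim that also $|\widehat C|\lesssim\eta|\widehat Y|+e$. There are two cases.

- Let $d\ge1/(2L^2)$. Multiply (9) by $\Delta_j$ and sum, to get $d^2\widehat C_{kl}\approx\Delta_kU_l-\Delta_lU_k$. Equations (11) and (12) bound $U$.
- Let $d<1/(2L^2)$. Then $\mathcal F$ has least singular value at least $1/(2L)$, and its kernel is spanned by $\mathbf t$. So (10) bounds the part of each row of $\widehat C$ orthogonal to $\mathbf t$. Since $\widehat C_{lk}=-\widehat C_{kl}$, the same holds for the columns, and $\mathbf t^{\mathsf T}\widehat C\mathbf t=0$.

Summing over the blocks gives $\|f_j(X)\|_2,\|C_{lk}\|_2\lesssim w^{26}$. The last term of $D$ has 2-norm at most 2, and by (6) its support has mass $\lesssim w^{16}$. Hence
$$\tau(D)\lesssim w^4.\tag{13}$$

Finally, pair (11) with $\mathbf t$. Antisymmetry gives $\mathbf t\cdot U=0$. Moreover $|\mathcal G^{\mathsf T}\mathbf t|=|(\mathcal G^{\mathsf T}-\mathcal F)\mathbf t|\le2Ld$. Using (12) and $L^{-2}+\mu d^2\ge2\sqrt\mu\,d/L$, we get
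$$\eta\,|\mathbf t\cdot\mathcal V|\,|\widehat Y|\le2Ld\,|\widehat f|+O^*(e)\le\frac{2L^4}{\sqrt\mu}\,\eta|\widehat Y|+O^*(e)=\frac{\eta|\widehat Y|}{2L}+O^*(e).$$
On good pairs $|\mathbf t\cdot\mathcal V|\ge1/L$. So
$$\|\widehat Y\,1_{\rm good}\|_2\lesssim w^{28}/\eta=w^2.\tag{14}$$

**Step 4: almost all the weight is at switches.** Let $B_{ab}$ be the block of $\widehat P$ between colors $a$ and $b$. Since $\widehat P\succeq0$, we have $\|B_{ab}\|_2^2\le\|B_{aa}\|_2\|B_{bb}\|_2$. Hence $\|P\|_2^2\le4\ell\sum_a\|B_{aa}\|_2^2$.

Pairs of one color are good, and $P=Y+w\Sigma$. So (14) gives $\|P\|_2\lesssim w$, and then $\|Y\|_2\lesssim w$.

Multiply (4) by $1_{[1/8,1/4]}(Z)$, which annihilates $\beta(Z)$, and take the trace. By (13) this projection has mass $\lesssim w^4$. Below $\frac18$ we have $P=1$. Therefore
$$\tau(P)\le\tau\big(1_{[0,1/4]}(Z)\big)\lesssim w^2.\tag{15}$$

Let $B$ be Hermitian with $\|B\|\lesssim1$. Bad pairs have $|\Delta|\gtrsim1$, so (7) gives $\|\widehat B1_{\rm bad}\|_2\lesssim\max_k\|[X_k,B]\|_2+w^4$. Write $w\Sigma=P-Y$, and split $\tau(YB)$ into good and bad blocks. By (14), (15) and $\|Y\|_2\lesssim w$,
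$$|\tau(\Sigma B)|\lesssim w+\max_k\|[X_k,B]\|_2 .\tag{16}$$

Take $B=\zeta(X)$. Its commutators with the $X_k$ have 2-norm $\lesssim w^{24}$, and $\Sigma\,\zeta(X)\succeq|\zeta(X)|-\eta w$. So $\|\zeta(X)\|_2^2\lesssim w$, and by (6),
$$\mathbf E\,\zeta(u)^2\lesssim w.\tag{17}$$
By Lemma 3.2(3), the point $u$ lies outside all switch segments with probability $\lesssim w$.

**Step 5: not all the weight is at the known switch.** Let $p$ be the probability that $u$ lies on an unknown switch segment. Suppose for contradiction that $p<\sqrt w$.

Lemma 3.2(3), (17) and (6) give $\|X_k-o_k\|_2\lesssim w^{1/4}$. Taking $B=\Sigma$ in (16) then gives $\tau(\Sigma^2)\lesssim w^{1/4}$.

Write $B=\mathcal O(\xi)$ if $B$ is the sum of a matrix of operator norm $\lesssim\xi$ and a matrix whose support has mass $\lesssim w^{1/4}$. This notation is preserved by sums of polynomially many terms, and $\mathcal O(\xi)\mathcal O(\xi')=\mathcal O(\xi\xi')$. For Hermitian $B$, by the min-max principle, it says that the eigenvalues of absolute value above some $\mathrm{poly}(n)\,\xi$ have mass $\lesssim w^{1/4}$.

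By Chebyshev's inequality, $X-o=\mathcal O(w^{1/8})$. The support of $P$ is small by (15), and $\eta w\Sigma=\zeta(X)$ wherever $|\Sigma|<1$. Hence $\eta Y=-\zeta(X)+\mathcal O(0)$.

Suppose that $X-o=\mathcal O(\xi)$, with $\eta\le\xi\le1$. Taylor's theorem, applied to each single matrix $X_k$, gives
$$\varphi(X)=\varphi(o)+\nabla\varphi(o)\cdot(X-o)+\mathcal O(\xi^2)$$
for tame $\varphi$. The double commutators are $\mathcal O(\xi^3)$. In (2) we have $Y_j-Y_{j-1}=\mathcal O(\xi)$, so $\mathcal V_k(Y)=\mathcal V_k(o,o)Y+\mathcal O(\xi)$.

By the definition of $A$, it follows that $R=A(X-o)+\mathcal O(\xi^2)$. Thus $H=\mathcal O(\xi^2)$, and (3) gives $X-o=\mathcal O(\xi^2+w^{99})$.

After eight rounds, $X-o=\mathcal O(w^{32})$. The second term of (4) is then $\mathcal O(w^8)$, and $D=\mathcal O(w)$ by (13). So $Z=\mathcal O(w)$. This contradicts (15).

Therefore $p\ge\sqrt w$. On a switch segment all cells are $\pm1$, and $|z-u|\ge1$ has probability $\lesssim w^{16}$. This proves the first claim.

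If there is only one unknown switch, then (6) and Step 4 give
$$\big|\tau(X_j)-s^0_j-p\,(s^1_j-s^0_j)\big|\lesssim w .$$
This proves the second claim. $\square$

## 4 From fixed points to games

From now on $w$ is fixed, and $\mathrm{poly}(n)$ may include powers of $1/w$.

### 4.1 Networks

A *network* has nodes $k$. Each node has a Lipschitz function $\varphi_k:[-1,1]\to[-1,1]$ and coefficients with $\sum_j|c_{kj}|\le1$. Cycles are allowed. A *$\delta$-solution* is a family of Hermitian $B_k\in\mathcal M$, each with spectrum in the range of $\varphi_k$, such that
$$\Big\|B_k-\varphi_k\Big(\sum_jc_{kj}B_j\Big)\Big\|_2\le\delta .$$

**Lemma 4.1.** *There are a network of size and Lipschitz constants $\mathrm{poly}(n)$ and a $\delta=1/\mathrm{poly}(n)$ such that, in every $\delta$-solution, fixed multiples of $m+3$ of the nodes satisfy the hypotheses of Theorem 3.4.*

**Proof.** Every product in (2)–(4) reduces to squares and linear combinations, by the identities
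$$4B\circ C=(B+C)^2-(B-C)^2,\qquad BCB=2B\circ(B\circ C)-B^2\circ C,$$
$$[B,[B,C]]=2B^2\circ C-2BCB,\qquad -[B,C]^2=BC^2B+CB^2C-2B\circ(CBC).$$
Feed the outputs back as $X$ and $Z$. Clamp $X_k-o_k$ to $[-3,3]$, clamp $Z$ to $[0,\mathrm{poly}(n)]$, and clamp each $Y_j$ to $[-2,2]$. These clamps do not change the exact values of the expressions.

Apart from the chain (2), the circuit has constant depth. Each stage of the chain has constant size and is a contraction of $Y_{j-1}$ in $\|\cdot\|_2$, so errors along the chain only add. Thus all values are bounded by $\mathrm{poly}(n)$, and by Fact 2.1 the total error is $\mathrm{poly}(n)\,\delta$. Rescale the nodes to finish. $\square$

### 4.2 The game

Give each node $k$ a chain of *agents* $(k,1),\dots,(k,2T)$. The odd agents belong to Alice and the even agents to Bob. Each player has the same number $N$ of agents, and we fix a bijection $\sim$ between the two sets.

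An action consists of one of the player's agents and a number from a grid of spacing $1/K$ in $[-1,1]$. Each agent $p$ tries to match a target $\sum_qt_{pq}(b_q)$, where $b_q$ is the number chosen by the opposing agent $q$.

- For $i>1$, the target of $(k,i)$ is the number of $(k,i-1)$.
- The target of $(k,1)$ is $\sum_jc_{kj}\varphi_j(b_{(j,2T)})$.

When Alice plays $(p,a)$ and Bob plays $(q,b)$, their payoffs are
$$K\,1[p\sim q]+2a\,t_{pq}(b)-\frac{a^2}{N}\qquad\text{and}\qquad -K\,1[p\sim q]+2b\,t_{qp}(a)-\frac{b^2}{N}.$$

### 4.3 Equilibria solve the network

Consider an $\epsilon$-equilibrium with $\epsilon\le1$. Compress the POVMs to the support of $\rho$, and transpose Alice's operators. The expectation of a product of local observables is then
$$\langle E,F\rangle=\mathrm{tr}(E\rho^{1/2}F\rho^{1/2}).$$
Let $\mathcal M$ be the commutant of $\rho$, with the tracial state $\tau=\mathrm{tr}(\rho\,\cdot)$. Let $\mathbb E$ be the pinching onto the eigenspaces of $\rho$.

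**Proposition 4.2.** *For the network of Lemma 4.1 and any $\delta=1/\mathrm{poly}(n)$, one can choose $T$, $K$ and $1/\epsilon$ bounded by $\mathrm{poly}(n/\gamma)$ so that the following holds. If $\psi$ is $\gamma$-separated, there is a $\delta$-solution $(B_k)$ in $\mathcal M$ with $\|B_k-B'_k\|_2\le\delta$, where*
$$B_k'=N\,\mathbb E\Big(\sum_b\varphi_k(b)F_{(k,2T),b}\Big).$$

**Proof.** *The choice of agent is nearly independent of the other player's system.* Put $F_q=\sum_bF_{q,b}$. Either player can make $\Pr[p\sim q]$ equal to $1/N$, by choosing an agent uniformly. The other payoff terms lie in $[-3,3]$. It follows that Alice cannot raise this probability above $1/N+14/K$, and Bob cannot lower it below $1/N-14/K$.

Fix $q$ and a Hermitian contraction $S$. Alice may choose her agent with the POVM $\frac1N\big(I+(1[p\sim q]-\frac1N)S\big)$. Her matching probability is then $\frac1N+\frac1N\langle S,F_q-I/N\rangle$. Hence $\sigma_q=N\rho^{1/2}F_q\rho^{1/2}$ is within trace norm
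$$\epsilon_0^2:=14N^2/K$$
of $\rho$. We take $K$ large enough that $\epsilon_0\le1$.

The Powers–Størmer inequality [PS70] states that $\mathrm{tr}(\sigma^{1/2}-\rho^{1/2})^2\le\mathrm{tr}|\sigma-\rho|$ for positive matrices. It gives
$$\mathrm{tr}\big|\sigma_q^{1/2}S\sigma_q^{1/2}-\rho^{1/2}S\rho^{1/2}\big|\le3\epsilon_0\qquad\text{whenever }\|S\|\le1.\tag{18}$$

Write
$$N\rho^{1/2}F_{q,b}\,\rho^{1/2}=\sigma_q^{1/2}\tilde F^q_b\,\sigma_q^{1/2},$$
where $\tilde F^q$ is a POVM on the grid. Since $\rho$ is invertible, Bob can replace $\tilde F^q$ by any other POVM without changing $F_q$. The same construction gives POVMs $\tilde E^p$ for Alice.

*Each agent nearly solves an estimation problem.* For an agent $q$ of Bob, put
$$S_q=\sum_bb\,\tilde F^q_b,\qquad S_q^{(2)}=\sum_bb^2\tilde F^q_b,\qquad L_q=\sum_{p,a}t_{qp}(a)\tilde E^p_a .$$
Then $\|L_q\|\le1$ and $S^{(2)}_q\succeq S_q^2$. Define the same operators for Alice's agents. By (18), the part of Bob's payoff that depends on $\tilde F^q$ is
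$$N^{-2}\big(2\langle L_q,S_q\rangle-\mathrm{tr}\,\rho S_q^{(2)}\big)+O(N\epsilon_0).$$

Give the Hermitian matrices the Hilbert norm $\|S\|_\rho^2=\mathrm{tr}\,\rho S^2=\sum_{i,j}\frac{\lambda_i+\lambda_j}2|S_{ij}|^2$, and define
$$\Phi(S)_{ij}=\frac{2\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j}\,S_{ij}.$$
The coefficients form a matrix with unit diagonal. It is positive semidefinite, because $1/(\lambda_i+\lambda_j)=\int_0^\infty e^{-s\lambda_i}e^{-s\lambda_j}ds$. So $\Phi$ contracts both $\|\cdot\|$ and $\|\cdot\|_\rho$. Completing the square gives
$$2\langle L_q,S_q\rangle-\mathrm{tr}\,\rho S_q^{(2)}=\|\Phi L_q\|_\rho^2-\|S_q-\Phi L_q\|_\rho^2-\mathrm{tr}\,\rho\big(S_q^{(2)}-S_q^2\big).$$
Measuring $\Phi L_q$ and rounding to the grid achieves at least $\|\Phi L_q\|_\rho^2-K^{-2}$. So every agent of either player satisfies
$$\|S_q-\Phi L_q\|_\rho^2+\mathrm{tr}\,\rho\big(S_q^{(2)}-S_q^2\big)\le\epsilon_1^2:=N^2\epsilon+O(N^3\epsilon_0)+K^{-2}.\tag{19}$$

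*A chain of agents computes the pinching.* Put $B_k=\mathbb E\big(\sum_b\varphi_k(b)\tilde F_b^{(k,2T)}\big)$. Its spectrum lies in the range of $\varphi_k$. Fix $k$, let $q=(k,2T)$, and put
$$V=\mathbb E L_{(k,1)}=\sum_jc_{kj}B_j .$$
By (19), $\|S_q-\Phi^{2T}L_{(k,1)}\|_\rho\le2T\epsilon_1$.

The map $\Phi$ multiplies the entry $(i,j)$ by $1/\cosh(\frac12\ln(\lambda_i/\lambda_j))$. Since $\psi$ is $\gamma$-separated,
$$\|S_q-V\|_\rho\le2T\epsilon_1+\cosh(\gamma/2)^{-2T}=:\epsilon_2 .$$
This is the only place where separation is used.

The operators $\Pi_b=\mathbb E\tilde F^q_b$ form a POVM in $\mathcal M$, and $B_k^2\preceq\sum_b\varphi_k(b)^2\Pi_b$. Therefore
$$\|B_k-\varphi_k(V)\|_2^2\le\sum_b\tau\big(\Pi_b(\varphi_k(b)-\varphi_k(V))^2\big)\le\mathrm{Lip}(\varphi_k)^2\sum_b\tau\big(\Pi_b(b-V)^2\big).$$
The last sum equals $\mathrm{tr}\,\rho(S_q^{(2)}-S_q^2)+\|S_q-V\|_\rho^2$, which is at most $\epsilon_1^2+\epsilon_2^2$.

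Pinching contracts the trace norm, so (18) gives $\tau|B_k-B_k'|\le3\epsilon_0$. Hence $\|B_k-B_k'\|_2^2\le3(N+1)\epsilon_0$.

To finish, first choose $T=O(\gamma^{-2}\log n)$. Then take $K$ and $1/\epsilon$ to be large enough polynomials. $\square$

### 4.4 Proof of Theorem 1.1

Apply Proposition 4.2. The payoffs are explicit and can be computed to any inverse-polynomial accuracy in polynomial time. Rounding them and scaling them into $[0,1]$ reduces $\epsilon$ by a polynomial factor.

By Lemma 4.1, every $\epsilon$-equilibrium with a $\gamma$-separated state gives matrices $X_k$ to which Theorem 3.4 applies. Let $X_k'$ be the corresponding multiples of the $B'_k$. By decreasing $\delta$, we can make $\|X_k-X_k'\|_2$ any prescribed inverse polynomial.

For part 1, measure Bob's half of $\psi$ in the eigenspaces of $\rho$, and let $\Pi$ be the projection obtained. Run Bob's circuit, rotate an ancilla according to the action, and run the circuit backwards. With a test of $\Pi$ before and after, this gives a unitary that has $\Pi B_k'\Pi/N$ as a block.

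Given a unitary with a Hermitian block $S$, one can implement $e^{itS}$ to error $\delta'$ with $O(|t|+\log(1/\delta'))$ controlled calls to that unitary and its inverse [GSLW19]. So the phase estimations of Section 3.3 can be run on the $X'_k$ in polynomial time.

By Fact 2.1, replacing $X$ by $X'$ changes $J$ by at most $M\sum_k\|X_k-X_k'\|_2$ in 2-norm. We make this much smaller than $\sqrt w$. Then one run yields an unknown switch, and hence a solution, with probability at least $\sqrt w/4$. Solutions can be checked, so $O(w^{-1/2})$ runs suffice.

For part 2, note that
$$\tau(B_k')=N\sum_b\varphi_k(b)\Pr[\text{Bob plays }((k,2T),b)].$$
So the distribution of Bob's action determines each $\tau(X_j)$ to within $w$. The last estimate in the proof of Theorem 3.4 then determines $s^1$. $\square$

Corollary 1.2 follows by applying part 1 to the circuits that the algorithm outputs.

## 5 Concluding remarks and open problems

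Shared EPR pairs enlarge the set of equilibria of a bimatrix game, but finding a member of the larger set is as hard as finding a Nash equilibrium, up to quantum reductions. Several questions remain.

1. **(Arbitrary pure states)** Does Theorem 1.1 hold without separation? A solver may tune the ratios $\lambda_i/\lambda_j$ so that a chain of agents damps some matrix entries only partially. Our argument does not exclude new equilibria of this kind.
2. **(Constant error)** Does finding a constant-error equilibrium on EPR pairs need quasi-polynomial time? For Nash equilibria this holds under the exponential time hypothesis for PPAD [Rub16].
3. **(Outcome distributions)** Is it PPAD-hard to compute only the distribution of actions of some equilibrium? Part 2 of Theorem 1.1 reduces to this task the instances that have one solution.
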